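# Testing interacting quantum states with polylogarithmically many copies

Claude

*Autonomous unpublished manuscript*

## Abstract

Product, stabilizer and Gaussian states can be tested with a number of copies independent of the system size $n$. We show that nearly the same holds for three classes of interacting states with extensively many unknown parameters. The input is an arbitrary pure state, and $\varepsilon$ refers to trace distance on the whole system.

1. **Jastrow states.** On a bounded-degree graph, $O(\log n+1/\varepsilon^2)$ copies distinguish Jastrow states with bounded couplings and robustly gapped Glauber dynamics from states $\varepsilon$-far from all Jastrow states. This is optimal in the worst case over graphs.
2. **Shallow-circuit states.** On a lattice of fixed dimension, $\mathrm{poly}(d,\log(n/\varepsilon))/\varepsilon^2$ copies distinguish outputs of depth-$d$ circuits from states $\varepsilon$-far from the outputs of all circuits of range $\mathrm{poly}(d,\log(n/\varepsilon))$.
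3. **Thermofield doubles.** On such a lattice, $\mathrm{polylog}(n/\varepsilon)/\varepsilon^2$ copies distinguish high-temperature thermofield doubles of local, possibly noncommuting Hamiltonians from states $\varepsilon$-far from the same family with complex couplings up to twice as large.

Testing by learning needs polynomially many copies in each case. Our testers instead certify that the input nearly satisfies *some* set of local constraints, without learning the constraints accurately. The main technical step turns the soundness of local tests into a bound on total energy with no loss in $n$.

## 1 Introduction

In quantum property testing, one receives copies of a state and must decide whether it lies in a class or is far from it. Iyer, O'Gorman, Parekh, Thompson and Zhao [1] showed that $\Theta(1/\varepsilon^2)$ copies are optimal for fermionic and bosonic Gaussian states, as did the concurrent works [2–4]. Their motivating question was which other classes admit size-independent testers, beyond product states [5] and stabilizer states [6].

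All these examples are exactly solvable, and their testers use a large symmetry of tensor powers. Evidence for generic many-body states points the other way: matrix product states of bond dimension two already need $\Omega(\sqrt n)$ copies [7]. This leads to the question we study.

**Question 1.1.** Can interacting many-body states be tested in trace distance with a number of copies nearly independent of the system size?

We consider three classes.

- **Jastrow states.** Let $G$ be a known graph on $n$ sites of dimension $s$. A Jastrow state has amplitudes $\psi_J(x)\propto\exp\sum_K J_K(x_K)$, where $K$ runs over the cliques of $G$ and the $J_K$ are complex functions. We call this class $\mathcal J(G)$. It contains coherent encodings of positive Markov random fields and weighted graph states. The subclass $\mathcal J_\gamma(G)$ of *$\gamma$-regular* states (Definition 4.1) has conditional probabilities bounded below and a robust Glauber gap. Its phases are unrestricted.

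- **Shallow-circuit states.** Let $\Lambda\subset\mathbb Z^D$ be a box of $n$ sites. The class $\mathcal D(d)$ consists of states prepared from $|0\rangle^{\otimes n}$ by $d$ layers of nearest-neighbor gates. The class $\mathcal R(R)$ allows gates on arbitrary sets of sites, provided the largest gate diameters of the layers sum to at most $R$. We call this sum the *range* of the circuit. Small range is the usual meaning of short-range entanglement.

- **Thermofield doubles.** Fix distinct non-identity Pauli strings $E_a$ on $\Lambda$, each of diameter at most $r_0$, and let $H_\theta=\sum_a\theta_aE_a$. View $e^{-H_\theta}$ as a vector on $2n$ qubits, and let $\psi_\theta$ be its normalization. Write $\mathcal T(\beta)$ for the set of $\psi_\theta$ with $\theta$ complex and $\|\theta\|_\infty\le\beta$. Real $\theta$ gives the canonical purification of a Gibbs state. Imaginary $\theta$ gives the Choi state of a time evolution.

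### 1.1 Main results

**Definition 1.2 (Tester).** Let $\mathcal C\subseteq\mathcal C'$ be classes of pure states. An *$\varepsilon$-tester for $(\mathcal C,\mathcal C')$* accepts every state in $\mathcal C$ and rejects every pure state at trace distance at least $\varepsilon$ from $\mathcal C'$, each with probability at least $2/3$.

**Theorem 1.3 (Testing upper bounds).** Let $n\ge2$ and $0<\varepsilon<1$.

1. For fixed $s$, $\gamma$ and maximum degree $\Delta$, there is an $\varepsilon$-tester for $(\mathcal J_\gamma(G),\mathcal J(G))$ using $O(\log n+1/\varepsilon^2)$ copies. It measures at most two copies at a time.
2. For fixed $D$ and site dimension, there is an $R=\mathrm{poly}(d,\log(n/\varepsilon))$ and an $\varepsilon$-tester for $(\mathcal D(d),\mathcal R(R))$ using $\mathrm{poly}(d,\log(n/\varepsilon))/\varepsilon^2$ copies.
3. For fixed $D$, $r_0$ and $0<\beta\le\beta_0(D,r_0)$, there is an $\varepsilon$-tester for $(\mathcal T(\beta),\mathcal T(2\beta))$ using $\mathrm{polylog}(n/\varepsilon)/\varepsilon^2$ copies.

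For Jastrow states, neither the logarithm nor the regularity assumption can be dropped.

**Theorem 1.4 (Testing lower bounds).** For every $n\ge3$ there is a graph $G$ of maximum degree two on $n$ qubits with the following property. For $\gamma\le1/20$ and $\varepsilon\le1/2$, every $\varepsilon$-tester for $(\mathcal J_\gamma(G),\mathcal J(G))$ uses $\Omega(\log n+1/\varepsilon^2)$ copies, and every $\varepsilon$-tester for $(\mathcal J(G),\mathcal J(G))$ uses $\Omega(\sqrt n)$ copies.

**Remark 1.5.** Parts 2 and 3 of Theorem 1.3 concern copy complexity only. We do not bound their running time or optimize the exponents, which depend on $D$.

### 1.2 Technical overview

**The framework.** Each of our states is, at least approximately, annihilated by local projectors $h_i$ that depend on unknown parameters. Estimating each projector to precision $\zeta$ leaves a total energy of order $n\zeta^2$, which is why learning is expensive. We proceed differently.

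1. **Test locally.** Use a two-copy measurement that accepts whenever both copies satisfy the same constraint, whichever one it is.
2. **Tensorize.** On disjoint regions, the soundness constant of these tests does not decay with their number.
3. **Pass to energy.** The detectability lemma gives a vector near the input whose energy, summed over all constraints, is small.
4. **Round.** Correct the constraints to a parent Hamiltonian of the class, and use its spectral gap.

**Jastrow states.** Given the values of its neighbors, a site is in a pure state. The local test is therefore a conditional swap test, and the rounding is a robust Hammersley–Clifford theorem.

**Shallow-circuit states.** We first undo the circuit crudely, which leaves a dilute gas of excitations. A thick empty shell then separates its interior from its exterior up to exponentially small error. The same conditional swap test applies.

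**Thermofield doubles.** The shell test gives access to pure local states. We test whether these satisfy holomorphic equations that define the family.

**Lower bounds.** We hide rare blocks that lie near a singular point of the class, using polynomial extrapolation to match $k$-copy moments.

### 1.3 Related work

**Testing quantum properties.** The soundness proofs in [1, 2, 4] use a gradient flow and the spectral gap of a symmetrized test operator. Here the relevant gap is that of a physical parent Hamiltonian. Our tensorization lemma extends the inductive analysis of the product test by Soleimanifar and Wright [7]. Our lower bound borrows their idea of spreading many weak defects over the system, and combines it with moment matching as used in distribution testing [8].

**Verifying a known state.** Zhu, Li and Chen [9] use the detectability lemma [10, 11] to verify the ground state of a *known* gapped frustration-free Hamiltonian with a size-independent number of copies. Huang, Preskill and Soleimanifar [12] certify a known state using a Glauber gap. In our setting the Hamiltonian is unknown. The parent Hamiltonians in Sections 4 and 6 are standard [13, 14].

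**Learning.** Shallow-circuit states can be learned and tested with polynomially many copies [15, 16]. Polylogarithmically many copies suffice to learn high-temperature couplings to constant precision [17], or to learn suitable states in Wasserstein distance [18]. Those guarantees assume the input belongs to the model, and they do not control trace distance. To our knowledge, no subpolynomial bound was known for the three problems above.

## 2 Preliminaries

We write $\mathrm{dist}(\psi,\phi)=\sqrt{1-|\langle\psi|\phi\rangle|^2}$. This is also the Euclidean distance from $\psi$ to the line $\mathbb C\phi$. Lattice distances are $\ell_\infty$ distances. A region is *empty* if all its sites are in the state $|0\rangle$, and *occupied* otherwise. Implicit constants depend only on the parameters declared fixed.

Conjugation by a circuit $W$ of range $R$ enlarges supports by at most $R$. Hence operators at distance greater than $2R$ are uncorrelated in $W|0\rangle$.

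We use three known results. The constants in the first two do not depend on $\Lambda$ or on the site dimensions.

**Fact 2.1 (Gap stability [19, 20]).** Let $H_0$ be a sum of single-site Hamiltonians, each with a unique ground state and gap at least $1$. Let $\Phi_v$ be Hermitian and supported within distance $r$ of $v$. If $\max_v\|\Phi_v\|\le c(D,r)$, then $H_0+\sum_v\Phi_v$ has a unique ground state and gap at least $1/2$.

**Fact 2.2 (Quasi-adiabatic continuation [21–23]).** Let $H(t)=\sum_{v,r}\Phi_{v,r}(t)$, $t\in[0,1]$, be a smooth path with a unique ground state and gap $\Omega(1)$. Suppose $\Phi_{v,r}$ is supported within distance $r$ of $v$, with $\|\Phi_{v,r}\|=O(e^{-cr})$ and $\|\Phi'_{v,r}\|=O(\lambda e^{-cr})$ for some $\lambda\le1$. Then:

- (a) The ground-state expectation of an observable $X$ changes along the path by $O(\lambda\|X\|\,|\mathrm{supp}\,X|)$.
- (b) For $\ell\ge\log n$, a circuit of range $\mathrm{poly}(\ell)$ maps the initial ground state to within $2^{-\ell}$ of the final one.

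Indeed, by [21, 22] the ground state evolves under a Hamiltonian of local strength $O(\lambda)$ with tails $e^{-\Omega(\sqrt r)}$, which gives (a). Truncating the tails and applying the block decomposition of [23] gives (b).

**Fact 2.3 (Shadow tomography [24, 25]).** The expectations of $M$ observables of norm at most one in dimension $N$ can all be estimated within $\zeta$, with failure probability $\delta$, from $\mathrm{poly}(\log M,\log N,1/\zeta,\log(1/\delta))$ copies. For Pauli strings of weight at most $m$, $O(3^m\log(M/\delta)/\zeta^2)$ copies suffice.

## 3 The central framework: Global soundness from local checks

### 3.1 Local checks

**Definition 3.1.** A *check* on a region consists of a family $\mathcal F$ of projectors on that region and an acceptance projector $P$ on two copies of it, with $P\succeq(1-h)^{\otimes2}$ for every $h\in\mathcal F$. The check is *$c$-sound at* a global pure state $\xi$ if some $h\in\mathcal F$ satisfies
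$$1-\|P\xi^{\otimes2}\|^2\ \ge\ c\,\big(1-\|(1-h)\xi\|^4\big).$$

We use two kinds of check. A *fixed check* has $\mathcal F=\{h\}$ and $P=(1-h)^{\otimes2}$. It is $1$-sound everywhere.

A *swap check* has a control projector $\Gamma$ and a target $T$ disjoint from the support of $\Gamma$. It rejects when both copies satisfy $\Gamma$ and the swap test on $T$ fails:
$$\mathcal F=\{\Gamma\otimes(1-|\phi\rangle\langle\phi|_T):\|\phi\|=1\},\qquad P=1-\Gamma^{\otimes2}\otimes\tfrac12(1-\mathrm{SWAP}_T).$$
The condition on $P$ holds because $\Gamma(1-h)=\Gamma\otimes|\phi\rangle\langle\phi|$.

**Lemma 3.2.** A swap check is $(z/4)$-sound at $\xi$, where $z=\|\Gamma\xi\|^2$.

*Proof.* Let $\sigma$ be the reduced operator of $\Gamma\xi$ on $T$, so $\operatorname{tr}\sigma=z$. Let $\phi$ be a top eigenvector, with eigenvalue $\lambda$. The corresponding $h$ has $\|h\xi\|^2=z-\lambda$. The rejection probability is $(z^2-\operatorname{tr}\sigma^2)/2\ge z(z-\lambda)/2$, while $1-\|(1-h)\xi\|^4\le2(z-\lambda)$. ∎

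### 3.2 Soundness tensorizes

**Lemma 3.3.** Consider checks $(\mathcal F_i,P_i)_{i\le m}$ on disjoint regions, each $c$-sound at all states within distance $\rho<1$ of $\psi$. Suppose that
$$q:=1-\|P_1\cdots P_m\psi^{\otimes2}\|^2\le c\rho^2.$$
Then there are $h_i\in\mathcal F_i$ with $\|\prod_i(1-h_i)\psi\|^2\ge1-q/c$.

*Proof.* We choose the $h_i$ in order. Write $\prod_{i\le j}(1-h_i)\psi=\sqrt{w_j}\,\psi_j$ with $\|\psi_j\|=1$. Let $q_j$ be the probability that one of the checks $j+1,\dots,m$ rejects $\psi_j^{\otimes2}$. We maintain
$$q\ \ge\ c(1-w_j^2)+w_j^2q_j. \tag{1}$$
This holds for $j=0$, and for $j=m$ it implies the lemma.

Assume (1) for $j$. Then $\mathrm{dist}(\psi_j,\psi)^2=1-w_j\le q/c\le\rho^2$, so check $j+1$ is $c$-sound at $\psi_j$. Let $h=h_{j+1}$ witness this, and put $a=\|(1-h)\psi_j\|^2$. The projector $P'=P_{j+1}-(1-h)^{\otimes2}$ has expectation at most $(1-c)(1-a^2)$ in $\psi_j^{\otimes2}$.

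The projector $P''=P_{j+2}\cdots P_m$ acts on other sites, so $P_{j+1}P''\preceq(1-h)^{\otimes2}P''+P'$. Taking expectations gives
$$q_j\ \ge\ c(1-a^2)+a^2q_{j+1}.$$
Here $a>0$, since otherwise (1) would give $q\ge c$. Substituting into (1) and using $w_{j+1}=aw_j$ completes the induction. ∎

### 3.3 From rejection probability to energy

Now let the regions overlap, with the region of each check meeting those of at most $g$ checks, itself included. Color the checks greedily with $g$ colors, so that checks of one color are disjoint. A color *rejects* if any of its checks does.

**Theorem 3.4 (Global soundness).** Suppose every check is $c$-sound within distance $\rho<1$ of $\psi$, and every color rejects $\psi^{\otimes2}$ with probability at most $q\le c\rho^2$. Then there are $h_i\in\mathcal F_i$ and a vector $\chi$ with $\|\chi\|\le1$ such that:

- (a) For each color, the product $\Pi$ of its projectors $1-h_i$ satisfies $\|\Pi\psi-\psi\|^2\le q/c$. In particular, $\|h_i\psi\|^2\le q/c$.
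- (b) $\|\chi-\psi\|\le g\sqrt{q/c}$ and $\sum_i\|h_i\chi\|^2\le g^5q/c$.

*Proof.* Part (a) is Lemma 3.3. Put $\chi=\Pi_g\cdots\Pi_1\psi$. By induction, $\|\Pi_j\cdots\Pi_1\psi-\psi\|\le j\sqrt{q/c}$. Therefore
$$1-\|\chi\|^2=\sum_{j\le g}\|(1-\Pi_j)\Pi_{j-1}\cdots\Pi_1\psi\|^2\le g^3q/c.$$

The rest is the proof of the detectability lemma from [11], which does not need frustration-freeness. Order the checks by color, and set $\chi_0=\psi$ and $\chi_j=(1-h_j)\chi_{j-1}$. Then $h_i\chi_i=0$. A later step $j$ increases $\|h_i\chi_j\|$ only if regions $i$ and $j$ meet, and then by at most $\|h_j\chi_{j-1}\|$. By Cauchy–Schwarz,
$$\sum_i\|h_i\chi\|^2\le g^2\sum_j\|h_j\chi_{j-1}\|^2=g^2(1-\|\chi\|^2).\qquad∎$$

To *run the checks at level $q$* means to measure each color on $\lceil5/q\rceil$ fresh pairs of copies, and to reject if any check rejects. This uses $O(g/q)$ copies. If some color has rejection probability above $q$, the run rejects with probability at least $0.99$.

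## 4 Testing Jastrow states

In this section we prove part 1 of Theorem 1.3. Write $\partial v$ for the neighbors of $v$, and $\bar v=\partial v\cup\{v\}$. The *Glauber gap* of $\psi_J$ is the largest $\lambda$ such that
$$\lambda\operatorname{Var}_\mu f\le\sum_v\mathbb E_\mu\operatorname{Var}_\mu(f\mid x_{\ne v})$$
for all complex $f$, where $\mu=|\psi_J|^2$.

**Definition 4.1.** A Jastrow state is *$\gamma$-regular* if its conditional probabilities $\mu(x_v\mid x_{\partial v})$ are all at least $\gamma$, and every Jastrow state on $G$ whose conditional probabilities are within $\gamma$ of these has Glauber gap at least $\gamma$.

Dobrushin's condition says that the total influence of the neighbors on each conditional distribution is at most some $\alpha<1$. It implies a gap of at least $1-\alpha$ [26] and is stable under small perturbations. Together with bounded $\operatorname{Re}J$, it therefore implies regularity with a constant $\gamma$.

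### 4.1 The checks

For each site $v$ and configuration $y$ of $\partial v$, take the swap check with control $|y\rangle\langle y|$ and target $v$. Its constraints have the form
$$h_{v,y}=|y\rangle\langle y|\otimes(1-|\phi_{v,y}\rangle\langle\phi_{v,y}|).$$
We may take $g=s^\Delta(\Delta^2+1)$.

Given $J$, let $h^J_{v,y}$ be the constraint with $\phi_{v,y}(x_v)\propto\prod_{K\ni v}e^{J_K(x_K)}$, where $x_{\partial v}=y$. Then $h^J_{v,y}\psi_J=0$, so every Jastrow state passes every check.

Write an arbitrary vector as $\chi=f\psi_J$. Then $\sum_y\|h^J_{v,y}\chi\|^2=\mathbb E_\mu\operatorname{Var}_\mu(f\mid x_{\ne v})$, and the squared distance from $\chi$ to $\mathbb C\psi_J$ is $\operatorname{Var}_\mu f$. So if $\psi_J$ has Glauber gap at least $\gamma$,
$$\gamma\,\min_{a\in\mathbb C}\|\chi-a\psi_J\|^2\le\sum_{v,y}\|h^J_{v,y}\chi\|^2. \tag{2}$$

### 4.2 A robust Hammersley–Clifford theorem

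Arbitrary vectors $\phi_{v,y}$ need not come from any $J$. We correct them by a quantitative form of the Möbius inversion proof of the Hammersley–Clifford theorem [27]. Put $\kappa=\gamma^{\Delta^2+1}$. In a regular state, every configuration of every ball of radius two has probability at least $\kappa$.

**Lemma 4.2.** Let $\|\chi\|\le1$, and suppose $\|\langle x|_B\,\chi\|^2\ge\kappa/4$ for every ball $B$ of radius two and every configuration $x$. If $E=\sum_{v,y}\|h_{v,y}\chi\|^2$ is below a sufficiently small constant, then some $J$ satisfies
$$\sum_{v,y}\|h^J_{v,y}-h_{v,y}\|^2=O(E).$$

*Proof.* Put $e_w^2=\sum_y\|h_{w,y}\chi\|^2$. On the event $x_{\partial w}=y$, the vector $(1-h_{w,y})\chi$ has $\phi_{w,y}$ as a tensor factor. It is within $e_w$ of $\chi$, so every entry of $\phi_{w,y}$ has modulus at least $\sqrt\kappa/2-e_w=\Omega(1)$. Define
$$f_w(x)=\phi_{w,x_{\partial w}}(x_w)\big/\phi_{w,x_{\partial w}}(0).$$
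Let $x^A$ agree with $x$ on $A$ and vanish elsewhere. For $w\in A$, set
$$g_{A,w}(x)=\prod_{w\in A'\subseteq A}f_w(x^{A'})^{(-1)^{|A\setminus A'|}}.$$
This equals $1$ if $x$ vanishes at some site of $A$. It also equals $1$ if $A$ contains a site outside $\bar w$, since the factors then cancel in pairs.

Choose a site $w(K)$ in each clique $K$, and define $e^{J_K}=g_{K,w(K)}$. Writing $x^{v\to0}$ for $x$ with $x_v$ set to zero, we obtain
$$\psi_J(x)/\psi_J(x^{v\to0})=\prod_{K\ni v}g_{K,w(K)}(x). \tag{3}$$

We compare (3) with $f_v$. Fix $v$, let $B$ be its ball of radius two, and put $e=\max_{w\in\bar v}e_w$. For $x$ supported on $\bar v$, let $\chi_x=\langle x|_B\,\chi$ and $u(x)=\langle\chi_0|\chi_x\rangle/\|\chi_0\|^2$. For $w\in\bar v$, the factorization above gives
$$\|\chi_x-f_w(x)\chi_{x^{w\to0}}\|=O(e).$$
Since $u(0)=1$, induction on the support of $x$ shows that $|u(x)|=\Theta(1)$ and
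$$u(x)/u(x^{w\to0})=(1+O(e))f_w(x). \tag{4}$$

For $A\subseteq\bar v$, let $G_A(x)=\prod_{A'\subseteq A}u(x^{A'})^{(-1)^{|A\setminus A'|}}$. By (4), $G_A=(1+O(e))g_{A,w}$ for every $w\in A$. In particular, $G_A=1+O(e)$ if $A$ is not a clique. Möbius inversion gives
$$u(x)/u(x^{v\to0})=\prod_{v\in A\subseteq\bar v}G_A(x).$$
Comparing with (3) and (4), the ratio (3) equals $(1+O(e))f_v(x)$. Thus $\|h^J_{v,y}-h_{v,y}\|=O(e)$. Summing the squares over $v$ and $y$ proves the claim. ∎

### 4.3 The algorithm

**Algorithm 1.** Let $\zeta$ be a small constant, and let $q$ be a small constant times $\varepsilon^2$.

1. Measure $O(\log n)$ copies in the computational basis, and estimate within $\zeta$ the probabilities of all configurations on balls of radius two. Reject unless some $\gamma$-regular state matches all estimates within $\zeta$.
2. Run the checks at level $q$, and accept if none rejects.

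*Proof of Theorem 1.3(1).* The estimates are accurate with probability $0.99$, by Hoeffding's inequality and a union bound. In that event a regular state is accepted.

For soundness, suppose that the estimates are accurate, that Step 1 passes, and that each color rejects with probability at most $q$. The local probabilities of the input $\psi$ are within $2\zeta$ of those of a regular state $\psi_*$. For small $\zeta$ they are at least $\kappa/2$, and the conditional probabilities of $\psi$ given $x_{\partial v}$ are within $\gamma/2$ of those of $\psi_*$.

By Lemma 3.2, Theorem 3.4 applies with $\rho=\kappa/4$ and $c=\kappa/16$. It gives $\chi$ with $\|\chi-\psi\|^2=O(q)$ and $E=O(q)$. Lemma 4.2 then gives $J$ with $\sum\|h^J_{v,y}\chi\|^2=O(q)$.

In particular, $\|h^J_{v,y}\psi\|=O(\sqrt q)$. The conditional probabilities of $\psi_J$ are thus within $O(\sqrt q)$ of those of $\psi$, and hence within $\gamma$ of those of $\psi_*$. So $\psi_J$ has gap at least $\gamma$, and (2) yields $\mathrm{dist}(\psi,\psi_J)=O(\sqrt q)<\varepsilon$. ∎

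## 5 Testing shallow-circuit states

In this section we prove part 2 of Theorem 1.3. The main tool is a test for states with dilute excitations, which we use again in Section 6.

### 5.1 The shell test

Fix integers $d,\ell\ge1$ and reals $0<q\le\eta\le1/128$. For $v\in\Lambda$ and $1\le r\le\ell$, define an interior and a shell:
$$I_{v,r}=\{u\in\Lambda:|u-v|\le4d\ell r\},\qquad S_{v,r}=\{u\in\Lambda:4d\ell r<|u-v|\le4d\ell(r+1)\}.$$
Both lie in the box $\Lambda_v$ of radius $L=4d\ell(\ell+1)$ around $v$. Let $\Gamma_{v,r}$ project onto $S_{v,r}$ being empty.

Take the swap check with control $\Gamma_{v,r}$ and target $I_{v,r}$. Its constraints are $h_{v,r}=\Gamma_{v,r}\otimes(1-|\phi_{v,r}\rangle\langle\phi_{v,r}|)$. Take also the fixed check $h_{v,0}=\prod_r(1-\Gamma_{v,r})$, which asks that some shell around $v$ be empty. Here $g=\mathrm{poly}(d\ell)$.

**Algorithm 2 (Shell test).**

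1. Measure $O(\eta^{-1}\log n)$ copies in the computational basis. Reject if some $\Lambda_v$ is occupied in more than a fraction $\eta/2$ of them.
2. Run the checks at level $q$.

### 5.2 Completeness and soundness

The next proof uses a two-replica exchange, in the spirit of disagreement percolation [28].

**Lemma 5.1 (Completeness).** Let $\xi=W|0\rangle$, where $W$ has range at most $2d$. Suppose each $\Lambda_v$ is occupied with probability at most $\eta/4$. Then Step 1 passes with probability at least $0.99$, and each check rejects $\xi^{\otimes2}$ with probability at most $2^{-\ell}$.

*Proof.* The first claim is a Chernoff bound. Alternate shells are independent, so a fixed check rejects with probability at most $2\eta^{\ell/2}\le2^{-\ell}$.

For a swap check, divide its shell into $\ell$ concentric layers of thickness $4d$. Let $N_j$ project onto layer $j$ being occupied, and put $N_S=\prod_{j\in S}N_j$. Operators on opposite sides of a layer are uncorrelated. Keeping only the even or only the odd elements of $S$ gives $\langle N_S\rangle\le\eta^{|S|/2}$.

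Let $X$ and $Y$ be contractions supported inside and outside the shell, respectively. Expanding $\Gamma=\prod_j(1-N_j)$ gives
$$\langle X\Gamma Y\rangle\langle\Gamma\rangle-\langle X\Gamma\rangle\langle\Gamma Y\rangle=\sum_{S,T\subseteq[\ell]}(-1)^{|S|+|T|}\Big(\langle XN_SY\rangle\langle N_T\rangle-\langle XN_S\rangle\langle N_TY\rangle\Big). \tag{5}$$
If $S\cup T\ne[\ell]$, let $j$ be the first missing index, and exchange the parts of $S$ and $T$ beyond $j$. This is an involution that preserves the sign. All expectations factor at $j$, so the first product for a pair equals the second product for its image. These terms cancel.

There remain $3^\ell$ pairs, and for each of them both products have modulus at most $\langle N_S\rangle\langle N_T\rangle\le\eta^{\ell/2}$. So (5) has modulus at most $2(3\sqrt\eta)^\ell$.

Now write $\Gamma\xi=\sqrt z\,|0\rangle\otimes\sum_i\sqrt{\lambda_i}\,|i\rangle|i\rangle$ in Schmidt form between the inside and the outside. Let $X$ and $Y$ be diagonal in these bases with the same uniformly random signs. The average of (5) is then $z^2(1-\sum_i\lambda_i^2)$, which is twice the rejection probability. Finally, $3\sqrt\eta\le1/2$. ∎

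**Lemma 5.2 (Soundness).** Suppose the shell test accepts a pure state $\xi$ with probability above $0.1$. Then each $\Lambda_v$ is occupied with probability at most $\eta$, and the conclusions of Theorem 3.4 hold for $\xi$ with $c=1/8$. Moreover, $\|\phi_{v,r}-|0\rangle\|=O(\sqrt\eta)$ when phases are chosen so that $\langle0|\phi_{v,r}\rangle\ge0$.

*Proof.* A box occupied with probability above $\eta$, or a color rejecting with probability above $q$, would cause rejection with probability at least $0.9$. Within distance $\rho=1/4$ of $\xi$, every control therefore has probability at least $1/2$. So Lemma 3.2 and Theorem 3.4 apply.

Let $\omega$ be the projection of $\xi$ onto $\Lambda_v$ being empty. Then $\|\omega-\xi\|\le\sqrt\eta$, and
$$\|\omega\|\sqrt{1-|\langle0|\phi_{v,r}\rangle|^2}=\|h_{v,r}\omega\|\le\sqrt{8q}+\sqrt\eta.\qquad∎$$

### 5.3 The algorithm

**Algorithm 3.** Let $\ell=\lceil C\log(nd/\varepsilon)\rceil$ with $C$ large. Let $\eta$ be a small constant times $L^{-2D}$, let $\zeta=\eta/(16(2L+1)^D)$, and let $q=\varepsilon^2/\mathrm{poly}(d\ell)$ be sufficiently small. Put $\nu_v=1-|0\rangle\langle0|_v$.

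1. Estimate $\langle\psi|V\nu_vV^\dagger|\psi\rangle$ within $\zeta$, for all sites $v$ and all depth-$d$ circuits $V$.
2. Choose a $V$ whose estimates are all at most $\zeta$. Reject if there is none.
3. Run the shell test on $\xi=V^\dagger\psi$.

*Proof of Theorem 1.3(2).* **Copy complexity.** For fixed $v$, the operator $V\nu_vV^\dagger$ acts on the ball of radius $d$ around $v$ and depends on $O(d^{D+1})$ gates. These operators have a $(\zeta/2)$-net of size $\exp(\mathrm{poly}(d\ell))$. Apply Fact 2.3 to this ball, with accuracy $\zeta/2$ and failure probability $1/(100n)$. Disjoint balls can use the same copies, so $O(d^D)$ batches cover all sites. Step 1 thus uses $\mathrm{poly}(d\ell)$ copies, and Step 3 uses $\mathrm{poly}(d\ell)/\varepsilon^2$.

**Completeness.** Let $\psi=U|0\rangle\in\mathcal D(d)$, and suppose the estimates are accurate. Then $U$ qualifies in Step 2. For any qualifying $V$, each box of $\xi=V^\dagger U|0\rangle$ is occupied with probability at most $2\zeta(2L+1)^D\le\eta/4$. By Lemma 5.1 and a union bound, Step 3 rejects with probability at most $0.01+n\,\mathrm{poly}(d\ell)\,2^{-\ell}/\varepsilon^2\le0.02$.

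**Soundness.** Fix any $V$ for which Step 3 accepts with probability above $0.1$. Take $\phi_{v,r}$ and $\chi$ from Lemma 5.2. Let $u_{v,r}$ be the plane rotation on $I_{v,r}$ that sends $\phi_{v,r}$ to $|0\rangle$. Then $\|u_{v,r}-1\|=O(\sqrt\eta)$.

Let $G_{v,r}=\Gamma_{v,r}\prod_{r'>r}(1-\Gamma_{v,r'})$ project onto $r$ being the outermost empty shell. These projectors and $h_{v,0}$ are orthogonal and sum to the identity. Since $G_{v,r}$ acts outside $I_{v,r}$, the operator
$$U_v=h_{v,0}+\sum_{r\ge1}G_{v,r}\otimes u_{v,r}$$
is a unitary on $\Lambda_v$, and $\|U_v-1\|=O(\sqrt\eta)$.

Put $H=\sum_vU_v^\dagger\nu_vU_v\succeq0$. Because $\nu_vu_{v,r}\phi_{v,r}=0$,
$$\langle\chi|H|\chi\rangle\le\sum_v\sum_{r\ge0}\|h_{v,r}\chi\|^2\le8g^5q.$$

Group the sites into cubes of side $2L+1$. On this coarser lattice, $H$ is a bounded-range perturbation of $\sum_v\nu_v$ of strength $O(L^D\sqrt\eta)$. By Fact 2.1, the whole segment between these two Hamiltonians has a unique ground state and gap at least $1/2$.

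Since $H\succeq0$, its second eigenvalue is at least $1/2$. Its ground state $\Omega$ therefore satisfies
$$\mathrm{dist}(\xi,\Omega)\le g\sqrt{8q}+4\sqrt{g^5q}<\varepsilon/2.$$
By Fact 2.2(b) on the coarser lattice, $\Omega$ is within $2^{-\ell}<\varepsilon/2$ of $W|0\rangle$ for a circuit $W$ of range $\mathrm{poly}(d\ell)$. Thus $\mathrm{dist}(\psi,VW|0\rangle)<\varepsilon$. ∎

## 6 Testing thermofield doubles

In this section we prove part 3 of Theorem 1.3. Vectors are operators $X$ on $n$ qubits, with the normalized Hilbert–Schmidt inner product. Each site has dimension four, and $|0\rangle$ is the identity operator. Pauli strings act by left multiplication unless written on the right.

Let $\ell=\lceil C\log(n/\varepsilon)\rceil$. We write $\tau$ for any quantity bounded by $(n\ell)^{O(1)}2^{-\Omega(\ell)}$. Taking $C$ large makes $\tau$ smaller than any fixed power of $\varepsilon/(n\ell)$. All coupling vectors below have sup norm at most $2\beta$.

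### 6.1 Spectral gap and identifiability

Let $Q$ range over the $3n$ single-site Pauli operators. Consider the expansion
$$e^{-H_\theta}Qe^{H_\theta}=\sum_{m\ge0}\frac{(-1)^m}{m!}\,\mathrm{ad}_{H_\theta}^m(Q). \tag{6}$$
In a nonzero nested commutator, the $j$th term $E_a$ must meet the earlier supports, which leaves $O(j)$ choices. So the order-$m$ part of (6) is a combination of degree-$m$ monomials in $\theta$ times Pauli strings, with coefficients of total modulus at most $C_0^m$. It involves only sites within distance $r_0m$ of $Q$. Here $C_0$ depends only on $D$ and $r_0$, and we take $\beta_0$ small in terms of these constants.

**Lemma 6.1.** Let $\hat A_Q(\theta)X=e^{-H_\theta}Qe^{H_\theta}X-XQ$. The Hamiltonian $K_\theta=\sum_Q\hat A_Q(\theta)^\dagger\hat A_Q(\theta)$ has kernel $\mathbb C\psi_\theta$ and gap at least $7$.

*Proof.* Clearly $K_\theta\psi_\theta=0$. Let $S$ be left multiplication by $e^{-H_\theta}$. Then
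$$S^{-1}K_\theta S=\sum_Q(\mathrm{ad}_Q+W_Q)\,\mathrm{ad}_Q,\qquad W_Q=e^{H_\theta}e^{H_\theta^\dagger}Qe^{-H_\theta^\dagger}e^{-H_\theta}-Q.$$
The counting above shows that the Pauli coefficients of $W_Q$ have $\ell_1$ norm $O(\beta)\le1/4$.

For a Pauli string $P$ of weight $|P|$, exactly $2|P|$ of the $Q$ anticommute with $P$. Hence $\sum_Q\mathrm{ad}_Q^2P=8|P|P$, and $\sum_QW_Q\,\mathrm{ad}_QP$ has $\ell_1$ norm at most $|P|$.

Let $X\notin\mathbb C\psi_\theta$ be an eigenvector of $K_\theta$ with eigenvalue $\lambda$, and write $S^{-1}X=\sum_Py_PP$. Comparing non-identity coefficients gives
$$\sum_{P\ne1}\big|8|P|-\lambda\big|\,|y_P|\le\sum_{P\ne1}|P|\,|y_P|.$$
The right side is nonzero, so $\lambda\ge7$. ∎

By (6) and Lemma 6.1, Fact 2.2 applies to $K_\theta$ along any segment of couplings. In particular, there is a $d=\mathrm{poly}(\ell)$, with $d\ge r_0$, such that each $\psi_\theta$ is within $2^{-\ell}$ of $V_\theta|0\rangle$ for a circuit $V_\theta$ of range at most $d$.

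Let $A_Q(\theta)$ be $\hat A_Q(\theta)$ with (6) truncated at order $\ell$. Then $\|A_Q-\hat A_Q\|\le2^{-\ell}$ and $\|A_Q\|=O(1)$. For each $a$, choose a single-site Pauli $Q_a$ that anticommutes with $E_a$, and call its site $v(a)$. Define
$$B_a(\theta)=-\tfrac12Q_aE_aA_{Q_a}(\theta)=B_a(0)+\theta_a+\sum_b\theta_bE_aE_b+(\text{orders}\ge2). \tag{7}$$
The sum is over the $O(1)$ indices $b\ne a$ for which $E_b$ anticommutes with $Q_a$. We measure differences of couplings near a site $v$ by
$$\|z\|_v=\max_b4^{-|v-v(b)|}\,|z_b|.$$

**Lemma 6.2.** Let $z=\theta-\theta'$.

- (a) If $Q$ is at site $v$, then $\|A_Q(\theta)-A_Q(\theta')\|=O(\|z\|_v)$.
- (b) For every $\vartheta$, $\ \big|\langle\psi_\vartheta|B_a(\theta)-B_a(\theta')|\psi_\vartheta\rangle-z_a\big|\le\frac18\|z\|_{v(a)}$.
- (c) If $|z_a|\le e+\frac14\|z\|_{v(a)}$ whenever $|v(a)-w|\le\varrho$, then $\|z\|_w\le2e+4^{-\varrho}$.

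*Proof.* The order-$m$ part of (6) changes by at most $mC_0^m(2\beta)^{m-1}4^{r_0m}\|z\|_v$. Summing over $m$ gives (a), and shows that the orders $m\ge2$ contribute $O(\beta)\|z\|_v$.

For (b), by (7) it remains to show that a non-identity Pauli string $P$ has expectation $O(\beta)$ in $\psi_\vartheta$. Choose $Q$ anticommuting with $P$. The expectations of $P$ in $Q\psi_\vartheta$ and in $\psi_\vartheta Q$ are $-\langle P\rangle$ and $\langle P\rangle$. By (6), these two vectors differ by $O(\beta)$.

For (c), let $a$ attain the maximum defining $\|z\|_w$. If $|v(a)-w|>\varrho$, then $\|z\|_w\le4^{-\varrho}$. Otherwise, the hypothesis and the triangle inequality give $\|z\|_w\le e+\frac14\|z\|_w$. ∎

### 6.2 Testing the local equations

Fix a reference $\hat\theta$ with $\|\hat\theta\|_\infty\le\beta$, and let $V=V_{\hat\theta}$. From here on, except in the estimation step of Algorithm 4, $A_Q$ and $B_a$ stand for $V^\dagger A_QV$ and $V^\dagger B_aV$. Those located within $2\ell$ of $v$ are supported in $I_{v,1}$, since $2\ell+r_0\ell+d\le4d\ell$.

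Lemma 6.2(a,b) gives a constant $c_0>0$ with the following property. If $\omega$ and $\omega'$ are within $c_0$ of a common unit vector that is empty on the support of $B_a$, then
$$\big|\langle\omega'|B_a(\theta)-B_a(\theta')|\omega\rangle-z_a\big|\le\tfrac14\|z\|_{v(a)}. \tag{8}$$

Fix an interior $I=I_{v,r}$, and let $x$ range over vectors on $I$ orthogonal to $|0\rangle$. Put $\phi_x=(|0\rangle+x)/\sqrt{1+\|x\|^2}$. We eliminate the unknown couplings by expressing them as functions of $x$.

**Lemma 6.3.** There are a constant $c_1>0$, an integer $k=O(\ell)$, and a map $x\mapsto\Theta(x)$ on $\|x\|\le c_1$ with the following properties.

- (a) $\|\Theta(x)\|_\infty\le2\beta$, and $\langle0|B_a(\Theta(x))|\phi_x\rangle=0$ whenever $|v(a)-v|\le2\ell$.
- (b) Let $F(x)=\bigoplus_QA_Q(\Theta(x))(|0\rangle+x)$, where $Q$ ranges over the Paulis within $\ell$ of $v$. There are a contraction $M$ defined on $k$ copies of $I$, and a number $1\le Z\le\mathrm{poly}(\ell)$, such that for $\|x\|^2\le c_1^2/(4k)$,
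$$\frac{\|F(x)\|}{2Z}-2^{-\ell}\ \le\ \|M\phi_x^{\otimes k}\|\ \le\ \|F(x)\|+2^{-\ell}.$$

*Proof.* Let $\mathcal A$ be the space of series $f(x)=\sum_jf_j(x^{\otimes j})$, where $f_j$ is a linear functional on the $j$th symmetric power, with finite norm $\sum_jc_1^j\|f_j\|$. This is a commutative Banach algebra, and $|f(x)|\le\|f\|$ for $\|x\|\le c_1$.

Keep $\theta_a=\hat\theta_a$ for $|v(a)-v|>2\ell$. Regard the other couplings as unknowns in $\mathcal A$, and consider the map
$$\theta_a\ \longmapsto\ \theta_a-\langle0|B_a(\theta)\,(|0\rangle+x).$$
This is a polynomial with coefficients in $\mathcal A$. By (7), the linear term in $\theta_a$ cancels. By the proof of Lemma 6.2(b), the other linear coefficients have total norm $O(\beta+c_1+2^{-\ell})$. Those of degree $m\ge2$ have total norm at most $C_0^m$.

The map is therefore $\frac12$-Lipschitz, in the maximum of the $\mathcal A$-norms, on the ball of radius $\beta$ around $\hat\theta$. It moves $\hat\theta$ by $O(c_1+2^{-\ell})\le\beta/2$ for small $c_1$. Its fixed point $\Theta$ satisfies (a).

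Substitute $\Theta$ into the truncation of (6). This gives $F(x)=\sum_jF_jx^{\otimes j}$ for linear maps $F_j$ whose operator norms satisfy $\sum_jc_1^j\|F_j\|\le Z$, with $1\le Z\le\mathrm{poly}(\ell)$.

Let $k=\lceil\ell/c_1^2\rceil$. In the symmetric subspace of $k$ copies, consider the sector with exactly $j$ factors orthogonal to $|0\rangle$. There is a partial isometry $T_j$ on this sector with
$$T_j(|0\rangle+x)^{\otimes k}=\binom kj^{1/2}x^{\otimes j}.$$
Define $M=Z^{-1}\sum_{j\le\ell}\binom kj^{-1/2}F_jT_j$. Since $\binom kj\ge(k/j)^j\ge c_1^{-2j}$ for $1\le j\le\ell$, we have $\|M\|\le1$. Moreover,
$$M\phi_x^{\otimes k}=(1+\|x\|^2)^{-k/2}\,Z^{-1}\sum_{j\le\ell}F_jx^{\otimes j}.$$
The first factor lies in $[\frac12,1]$, and the omitted terms of $F$ have norm at most $Z2^{-\ell}$. This proves (b). ∎

### 6.3 The algorithm

**Algorithm 4.** Let $\eta$ be a small constant times $1/k$. Then choose $\zeta=1/\mathrm{poly}(\ell)$ and $q=\varepsilon^2/\mathrm{poly}(\ell)$ sufficiently small.

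1. For the unconjugated operators (7), estimate $\langle\psi|B_a(\theta)|\psi\rangle$ within $\zeta$ for all $a$ and $\theta$. Choose $\hat\theta$ with $\|\hat\theta\|_\infty\le\beta$ whose estimates all have modulus at most $2\zeta$. Reject if there is none.
2. Run the shell test on $\xi=V_{\hat\theta}^\dagger\psi$.
3. For each color, repeat the following $\lceil5/q\rceil$ times on $k$ fresh copies of $\xi$. For each swap check $i$ of that color, measure $\Gamma_i$ on every copy. If all $k$ shells are empty, measure $\{M_i^\dagger M_i,\,1-M_i^\dagger M_i\}$ on the interiors, and reject on the first outcome.

*Proof of Theorem 1.3(3).* **Copy complexity.** In Step 1, orders above $O(\log(1/\zeta))$ contribute at most $\zeta/2$. The remaining orders are combinations, with bounded total coefficient, of Pauli strings of weight $O(\log(1/\zeta))$ on the $2n$ qubits. By Fact 2.3, $\mathrm{poly}(\ell)$ copies suffice with probability $0.99$. Steps 2 and 3 use $\mathrm{poly}(\ell)/\varepsilon^2$ copies.

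**Completeness.** Let $\psi=\psi_\theta$ with $\|\theta\|_\infty\le\beta$. If the estimates are accurate, then $\theta$ qualifies in Step 1. By Lemma 6.2(b), every qualifying $\hat\theta$ has $\|\hat\theta-\theta\|_\infty=O(\zeta)$. By Fact 2.2(a), each box of $\xi$ is then occupied with probability at most $\mathrm{poly}(\ell)\zeta+\tau\le\eta/8$.

The state $\xi$ is within $2^{-\ell}$ of $V^\dagger V_\theta|0\rangle$. By Lemma 5.1, each check rejects with probability at most $\tau$, and Step 2 passes with probability at least $0.98$.

Consider a swap check centered at $v$. By Lemma 3.2, $\Gamma\xi$ is within $\tau$ of $\phi_x\otimes\omega$ for some $\omega$ with $\|\omega\|\ge1/2$. As in Lemma 5.2, $\|x\|=O(\sqrt\eta)$.

For $Q$ within $2\ell$ of $v$, the operator $A_Q(\theta)$ commutes with $\Gamma$, and $\|A_Q(\theta)\xi\|\le2^{-\ell}$. Hence $\|A_Q(\theta)\phi_x\|\le\tau$, so $\theta$ solves the equations of Lemma 6.3(a) up to $\tau$. By (8) and Lemma 6.2(c), $\|\Theta(x)-\theta\|_w\le\tau$ for all $w$ within $\ell$ of $v$. Lemma 6.2(a) now gives $\|F(x)\|\le\tau$. Each measurement in Step 3 therefore rejects with probability at most $\tau$, and a union bound proves completeness.

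**Soundness.** Fix any $\hat\theta$ for which Steps 2 and 3 accept with probability above $0.1$. Take $\chi$ and $\phi_i=\phi_{x_i}$ from Lemma 5.2, so $\|x_i\|=O(\sqrt\eta)$. Each round of Step 3 rejects with probability at most $q$. We first bound the local residuals, and then glue the local couplings together.

Fix a color, and let $\xi'$ be the normalization of $\Pi\xi$ from Theorem 3.4(a). Then $\|\xi'^{\otimes k}-\xi^{\otimes k}\|^2=O(kq)$, so a round of Step 3 rejects $\xi'$ with probability $O(kq)$.

In $\xi'$, an empty shell of this color has interior exactly $\phi_i$. Given the set $\mathcal S$ of checks whose $k$ shells are all empty, the outcomes are therefore independent, with rejection probabilities $p_i=\|M_i\phi_i^{\otimes k}\|^2$. Also $\Pr[i\in\mathcal S]\ge1-k(\eta+\sqrt{8q})\ge1/2$. By concavity, the round rejects $\xi'$ with probability at least
$$\mathbb E\big[1-e^{-\sum_{i\in\mathcal S}p_i}\big]\ \ge\ \tfrac12\big(1-e^{-\sum_ip_i}\big).$$
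Thus $\sum_ip_i=O(kq)$ within each color.

Put $u_i=\|F_i(x_i)\|+\|h_i\chi\|$ for a swap check, and $u_i=\|h_i\chi\|$ for a fixed check. Lemma 6.3(b) and Theorem 3.4(b) give
$$\sum_iu_i^2\le\mathrm{poly}(\ell)\,q+\tau. \tag{9}$$

For a swap check $i=(v,r)$, let $\theta^i=\Theta_i(x_i)$. The vector $\Gamma_i\chi-h_i\chi$ has $\phi_i$ as a tensor factor. Therefore
$$\|A_Q(\theta^i)\Gamma_i\chi\|=O(u_i)\qquad\text{for }Q\text{ within }\ell\text{ of }v. \tag{10}$$

Let $j=(w,1)$ with $|v-w|\le\ell/2$. The vector $\omega=\Gamma_i\Gamma_j\chi$ is within $O(\sqrt\eta+g\sqrt q)\le c_0$ of a unit vector that is empty on $\Lambda_v\cup\Lambda_w$. If $|v(a)-w|\le\ell/2$, then $B_a$ commutes with both controls, and (10) gives
$$\|(B_a(\theta^i)-B_a(\theta^j))\,\omega\|=O(u_i+u_j).$$
By (8) and Lemma 6.2(c), $\|\theta^i-\theta^j\|_w\le O(u_i+u_j)+\tau$.

Define global couplings by $\theta_a=\theta_a^{(v(a),1)}$. Then $\|\theta\|_\infty\le2\beta$. Let $\bar u_v$ be the largest $u_j$ over the checks centered within $\ell$ of $v$. The last bound gives $\|\theta-\theta^{(v,r)}\|_v\le O(\bar u_v)+\tau$ for every $r\ge1$. By (10) and Lemma 6.2(a), every $Q$ at $v$ satisfies
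$$\|A_Q(\theta)\Gamma_{v,r}\chi\|\le O(\bar u_v)+\tau.$$

The projectors $\Gamma_{v,r}$ and $h_{v,0}$ commute with $A_Q(\theta)$, and $h_{v,0}+\sum_r\Gamma_{v,r}\succeq1$. Hence $\|A_Q(\theta)\chi\|^2\le O(\ell)\,\bar u_v^2+\tau$. Summing over $Q$ and using (9) yields
$$\langle\chi|V^\dagger K_\theta V|\chi\rangle\le\mathrm{poly}(\ell)\,q+\tau.$$
By Lemma 6.1 and $\|\chi-\xi\|\le g\sqrt{8q}$, we conclude that $\mathrm{dist}(\psi,\psi_\theta)^2\le\mathrm{poly}(\ell)\,q+\tau<\varepsilon^2$. ∎

## 7 Lower bounds

In this section we prove Theorem 1.4. Let $G$ consist of $N=\lfloor n/3\rfloor$ disjoint paths on three qubits, which we call blocks. Any remaining qubits are isolated, and we put them in the state $|+\rangle$.

A Jastrow state on $G$ is a product over blocks. With the middle qubit written first, each block has the form
$$\alpha_0|0\rangle|\pi_0\rangle+\alpha_1|1\rangle|\pi_1\rangle, \tag{11}$$
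where $\pi_0$ and $\pi_1$ are two-qubit product states. Conversely, every such block with nonzero amplitudes is a Jastrow state. By Dobrushin's condition, there is a fixed neighborhood of $|{+}{+}{+}\rangle$ such that every product of Jastrow blocks from it is $\gamma$-regular for all $\gamma\le1/20$. Call these blocks *regular*.

### 7.1 Dependence on the distance

Replace one block of $|+\rangle^{\otimes n}$ by
$$|+\rangle\big(\sqrt{1-\varepsilon^2}\,|{+}{+}\rangle+\varepsilon\,|{-}{-}\rangle\big).$$
Its overlap with any state of the form (11) is at most $\sqrt{1-\varepsilon^2}$. The resulting state is thus $\varepsilon$-far from $\mathcal J(G)$, while its fidelity with $|+\rangle^{\otimes n}$ is $1-\varepsilon^2$. The $k$-fold tensor powers of the two states are at trace distance at most $\varepsilon\sqrt k$. So a tester needs $k=\Omega(1/\varepsilon^2)$ copies.

### 7.2 Dependence on the system size

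Consider a tester that uses $k$ copies. For $0<t\le1/2$ and a two-qubit state $\pi$, define
$$\phi_{\pi,\vartheta}=\sqrt{1-t}\,|0\rangle|{+}{+}\rangle+e^{i\vartheta}\sqrt t\,|1\rangle|\pi\rangle,\qquad\sigma_\pi=\mathbb E_\vartheta\,|\phi_{\pi,\vartheta}\rangle\langle\phi_{\pi,\vartheta}|^{\otimes k},$$
with $\vartheta$ uniform. The state $\sigma_\pi$ is block diagonal in the number of copies whose middle qubit is $1$. The sector with no such copy does not depend on $\pi$. The sector with one is linear in $|\pi\rangle\langle\pi|$. The other sectors have total weight at most $k^2t^2$.

Let $\mathrm B$ be a Bell state. Fix a decomposition $|\mathrm B\rangle\langle\mathrm B|=\sum_lc_l|\pi_l\rangle\langle\pi_l|$ with real $c_l$ and generic product states $\pi_l$. Then $\sum_lc_l=1$, and $\sigma'=\sum_lc_l\sigma_{\pi_l}$ satisfies
$$\|\sigma_{\mathrm B}-\sigma'\|_1=O(k^2t^2). \tag{12}$$

**Lemma 7.1.** There is a constant $C$, independent of $k$ and $t$, such that with $p=e^{-Ck}$,
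$$\rho_+=p\,\sigma'+(1-p)\rho_-$$
for some mixtures $\rho_\pm$ of $k$-fold tensor powers of regular blocks. If all Jastrow blocks are allowed, the same holds with $p$ a constant.

*Proof.* The operator $\sigma'$ is a signed mixture of tensor powers of Jastrow blocks, with total mass one and total variation $O(1)$. Separate its positive and negative parts. Add a common term to both so that their masses become $1/p$ and $1/p-1$. This proves the second statement.

For the first, consider
$$\Phi(z)=|0\rangle|{+}{+}\rangle+z_0|1\rangle\big(|+\rangle+z_1|-\rangle\big)\big(|+\rangle+z_2|-\rangle\big),\qquad z\in\mathbb C^3.$$
Each $\phi_{\pi_l,\vartheta}$ is proportional to some $\Phi(z)$ with $\|z\|=O(1)$. For $z$ in a fixed small cube around $(1,0,0)$, the normalization of $\Phi(z)$ is regular.

The matrix $|\Phi(z)\rangle\langle\Phi(z)|^{\otimes k}$ is a polynomial of degree at most $2k$ in each of six real coordinates. Interpolate it on a grid in the small cube, with $2k+1$ equally spaced nodes per coordinate. At a bounded point, the Lagrange coefficients in one coordinate have total modulus at most
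$$\sum_{j=0}^{2k}\frac{O(k)^{2k}}{j!\,(2k-j)!}=e^{O(k)}.$$
Normalizing the vectors costs another factor $e^{O(k)}$. So $\sigma'$ is a signed mixture of tensor powers of regular blocks, with total variation $e^{O(k)}$. Its total mass is $\operatorname{tr}\sigma'=1$, and we conclude as before. ∎

*Proof of Theorem 1.4.* Set $t=20/(pN)$. In the first ensemble, draw each block independently from the mixture defining $\rho_+$. Every state in this ensemble must be accepted.

In the second ensemble, each block is independently $\phi_{\mathrm B,\vartheta}$ with probability $p$, and is otherwise drawn from the mixture defining $\rho_-$. A block $\phi_{\mathrm B,\vartheta}$ has fidelity at most $1-t/2$ with any state of the form (11). When $pN\to\infty$, there are at least $pN/2$ such blocks with probability $1-o(1)$. The fidelity with every Jastrow state is then at most $e^{-5}$, so the state must be rejected.

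By (12) and Lemma 7.1, the average $k$-copy states of the two ensembles differ in trace norm by
$$O(Npk^2t^2)=O\big(k^2/(pN)\big).$$
For $p=e^{-Ck}$ and $k\le(\log n)/(2C)$, we have $pN=\Omega(\sqrt n)$, and this distance tends to zero. Hence $k=\Omega(\log n)$. Together with Section 7.1, this proves the first claim. For constant $p$ the distance is $O(k^2/n)$, which proves the second. ∎
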